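\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Pf}{\mathcal{P}_{\mathrm f}}
\newcommand{\Herm}{\mathrm{Herm}_0}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Quantum Kantorovich metrics have only planar classical limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
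\maketitle

\begin{abstract}
A distance $d$ between pure quantum states extends to mixed states through the convex roof of $d^p$. We determine which classical geometries such an extension can carry while obeying the triangle inequality. The answer applies to all convex roof transport costs, with separable or entangled couplings. Consider a uniformly bounded sequence of such costs, with self-costs tending to zero, which reproduces a compact metric space $Z$ without isolated points on asymptotically orthogonal pure states. We prove that any uniform version of the triangle inequality forces $Z$ to be homeomorphic to a subset of the plane, and forces the limit cost to vanish between classical mixtures with the same planar barycenter. In particular, the limit is never the classical Wasserstein distance. We characterize the planar metric spaces that occur. At order one we show, with no limiting procedure, that no such cost is a distance in dimension three or more.

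As an application, the order-$p$ distance of Beatty and Stilck Fran\c{c}a on many qubits violates the triangle inequality for every ground distance of linear diameter that extends the Hamming distance. Borsoni's metric envelope, in contrast, recovers the Wasserstein distance of every compact metric space in the limit.
\end{abstract}

\noindent\textbf{Key words.} convex roof, metric envelope, quantum optimal transport, triangle inequality, classical limit, numerical range

\smallskip
\noindent\textbf{MSC codes.} 46A55, 49Q22, 81P16, 15A60

\section*{Introduction}

Given a distance $d$ on the pure states of a quantum system, the $p$-th root of the convex roof of $d^p$ defines a transport semi-distance $d_{*p}$ between mixed states. It was introduced by Beatty and Stilck Fran\c{c}a~\cite{BSF}, see also~\cite{TP23}, who left its triangle inequality as an open problem. Borsoni~\cite{Bor} developed the construction on general convex sets, where the simplex gives back the classical Wasserstein distance $W_p$. He called $d_{*p}$ the folded Kantorovich semi-distance and studied its metric envelope $D_p$, the largest pseudo-distance below $d_{*p}$. The problem is then to know for which $d$ the envelope can be dispensed with.

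\medskip
\noindent Miller~\cite{Mil} proved that $d_{*2}=D_2$ for the Frobenius distance. That distance takes the same value on all pairs of orthogonal states. The purpose of allowing a general $d$ is to describe geometries, such as a phase space or the Hamming cube, in which orthogonal states can be either near or far apart. For those the problem has remained open~\cite{Bor,Mil}.

\medskip
\noindent Formulations with entangled couplings meet a similar difficulty. The costs of Golse, Mouhot and Paul~\cite{GMP} and of De~Palma and Trevisan~\cite{DPT} reproduce the geometry of phase space, but the cost from a state to itself is not zero. The cost of Friedland, Eckstein, Cole and \.Zyczkowski~\cite{FECZ} vanishes on the diagonal, but its square root is not subadditive~\cite{MilC}. The survey~\cite{Bea} observes that every known definition gives up some property of this kind. Gao, Ji and Yu~\cite{GJY} showed that, in dimension at least three, a fixed cost operator never makes the optimal cost or its square root a distance. Their theorem concerns costs that are linear on the set of all couplings, and by Miller's theorem its square root part is false for general convex roofs. It also leaves room for a triangle inequality that holds up to a constant, or up to an error that disappears in the classical limit.

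\medskip
\noindent In this work we treat all these formulations together, and we only ask for the weakest uniform form of the triangle inequality. Our main result, Theorem~\ref{thm:main}, states that bounded costs with this property and with vanishing self-costs can only have \emph{planar} classical limits. Spheres, phase spaces with several degrees of freedom and Hamming cubes are thus excluded. Even on an interval, the limit cost fails to separate probability measures, so it is never $W_p$. Conversely, all compact planar sets without isolated points occur, and Theorem~\ref{thm:class} describes their admissible metrics. Theorem~\ref{thm:one} settles the case $p=1$ of the problem of~\cite{BSF} for all bounded ground distances and in every finite dimension.

\medskip
\noindent The plane appears because the Bloch ball has dimension three. Two observables cannot distinguish all the states of a qubit, and it follows that every state is a mixture of pure states with the same two expectation values. This known fact produces the planar examples. Most of our work goes into the converse. We show that the relation ``the cost tends to zero'' is given by a linear subspace of Hermitian operators, on which the convex roof structure imposes a decomposition property. We then prove that a subspace with this property, once it collapses large clusters of orthogonal states, leaves only two independent observables on almost all of their span.

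\medskip
\noindent\textbf{Structure of the article.} Section~\ref{sec:main} contains the definitions and the three main theorems. They are proved in Section~\ref{sec:proofs}. Section~\ref{sec:appli} applies them to graphs, phase spaces and qubits. It also shows that the metric envelope escapes the obstruction and that the boundedness assumption is needed.

\medskip
\noindent Hilbert spaces are complex and finite-dimensional unless stated otherwise. We write $\St_\HH$ for the set of states on $\HH$, $uv^*$ for the operator $w\mapsto\langle v,w\rangle u$, and $P_\psi=\psi\psi^*$ for a unit vector $\psi$. For a subspace $Q$, $\Herm(Q)$ is the real vector space of traceless Hermitian operators with range in $Q$, and $\tau_Q$ is the orthogonal projector onto $Q$ divided by $\dim Q$. The set of finitely supported probability measures on $Z$ is $\Pf(Z)$. Convex combinations are finite and have positive weights.

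\medskip
\noindent\textbf{Terminology.} As in~\cite{Bor}, the prefix \emph{pseudo} drops the separation axiom of a distance, and the prefix \emph{semi} drops the triangle inequality.

\section{Convex roof costs and their classical limits}\label{sec:main}

By the Schmidt decomposition, two states are the marginals of a pure bipartite state exactly when they are \emph{isospectral}, that is, have the same eigenvalues with multiplicities. Let $\mathcal I\subset\St_\HH\times\St_\HH$ be the set of isospectral pairs. It contains all pairs of pure states.

\begin{definition}[Quantum Kantorovich cost]\label{def:cost}
For a symmetric function $c:\mathcal I\to[0,+\infty]$, set
\[
c_*(\rho,\sigma):=\inf\Big\{\sum_i\lambda_i\,c(\alpha_i,\beta_i)\;:\;(\rho,\sigma)=\sum_i\lambda_i(\alpha_i,\beta_i),\ (\alpha_i,\beta_i)\in\mathcal I\Big\},
\]
where the infimum runs over convex combinations. A \emph{quantum Kantorovich cost} on $\HH$ is a bounded function $T:\St_\HH\times\St_\HH\to\R_+$ of the form $T=c_*$.
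\end{definition}

\noindent Such a $T$ is symmetric and jointly convex. Since $T\leq c$ on $\mathcal I$, it satisfies
\begin{equation}\label{eq:roof}
T=(T_{|\mathcal I})_*.
\end{equation}
The components of a state have their ranges in the range of that state. Hence the restriction of $T$ to the states on a subspace is again a quantum Kantorovich cost. The definition covers the following cases.
\begin{itemize}
\item[(i)] (Separable couplings) Let $d$ be a bounded distance on pure states and $p\in[1,\infty)$. Take $c=d^p$ on pairs of pure states and $c=+\infty$ elsewhere. Then $d_{*p}:=(c_*)^{1/p}$ is the semi-distance of~\cite{BSF}. For continuous $d$ it is the folded Kantorovich semi-distance of~\cite{Bor}. Its metric envelope is
\[
D_p(\rho,\sigma):=\inf\Big\{\sum_{i=1}^k d_{*p}(\gamma_{i-1},\gamma_i)\;:\;k\geq1,\ \gamma_0=\rho,\ \gamma_k=\sigma,\ \gamma_i\in\St_\HH\Big\}.
\]
\item[(ii)] (Entangled couplings) Let $C\geq0$ be an operator on $\HH\otimes\HH$ commuting with the swap, and let $T(\rho,\sigma)$ be the minimum of $\Tr(C\Omega)$ over the states $\Omega$ with marginals $\rho$ and $\sigma$. Decomposing $\Omega$ into pure states gives $T=c_*$, where $c$ is the same minimum over pure $\Omega$. Likewise, one may transpose a marginal as in~\cite{DPT}, provided the resulting cost is symmetric. One may also replace $\Tr(C\Omega)$ by the convex roof of any bounded, nonnegative and swap-invariant function of pure bipartite states.
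\end{itemize}

\noindent In a classical limit, distinct points are represented by states that become perfectly distinguishable. Basis vectors of a fine lattice and coherent states are the usual examples.

\begin{definition}[Classical limit]\label{def:limit}
Let $p\in[1,\infty)$, let $(Z,d_Z)$ be a nonempty compact metric space without isolated points, and let $T_j$ be a quantum Kantorovich cost on $\HH_j$ for $j\geq1$. We call $Z$ a \emph{classical limit of order $p$} of $(T_j)$ if
\begin{equation}\label{eq:bounded}
\Delta:=\sup_j\,\sup_{\rho,\sigma}T_j(\rho,\sigma)<\infty
\end{equation}
and there are unit vectors $\psi_j^z\in\HH_j$, $z\in Z$, such that for all $z\neq z'$, as $j\to\infty$,
\begin{equation}\label{eq:limit}
\langle\psi_j^z,\psi_j^{z'}\rangle\to0
\qquad\text{and}\qquad
T_j\big(P_{\psi_j^z},P_{\psi_j^{z'}}\big)\to d_Z(z,z')^p.
\end{equation}
For $\mu\in\Pf(Z)$ we then write $\rho_j^\mu:=\sum_z\mu(\{z\})P_{\psi_j^z}$.
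\end{definition}

\noindent The convergence is only pointwise, and nothing is assumed about the cost of superpositions besides~\eqref{eq:bounded}. We consider two properties of the sequence $(T_j)$. The first is that self-costs vanish:
\begin{equation}\label{eq:S}\tag{S}
\sup_\rho T_j(\rho,\rho)\to0.
\end{equation}
The second is a weak triangle inequality: for all sequences of states $\rho_j,\gamma_j,\sigma_j\in\St_{\HH_j}$,
\begin{equation}\label{eq:W}\tag{W}
T_j(\rho_j,\gamma_j)+T_j(\gamma_j,\sigma_j)\to0\quad\Longrightarrow\quad T_j(\rho_j,\sigma_j)\to0.
\end{equation}
Property~\eqref{eq:S} is automatic in case~(i). Property~\eqref{eq:W} holds whenever a fixed positive power of $T_j$ is subadditive up to a fixed multiplicative constant and an additive error tending to zero.

We fix a free ultrafilter $\omega$ on the positive integers. The limit $\lim_\omega$ exists for every sequence in a compact metric space, and is the limit of some subsequence.

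\begin{theorem}\label{thm:main}
Let $Z$ be a classical limit of order $p$ of quantum Kantorovich costs satisfying~\eqref{eq:S} and~\eqref{eq:W}. Then there is a homeomorphism $f$ from $Z$ onto a subset of $\R^2$ such that, for all $\mu,\nu\in\Pf(Z)$,
\begin{equation}\label{eq:moments}
\lim_\omega T_j(\rho_j^\mu,\rho_j^\nu)=0\quad\Longleftrightarrow\quad\int_Z f\,\dd\mu=\int_Z f\,\dd\nu.
\end{equation}
In particular, any four points of $Z$ carry probability measures $\mu\neq\nu$ for which $T_j(\rho_j^\mu,\rho_j^\nu)$ does not converge to $W_p(\mu,\nu)^p$.
\end{theorem}

\noindent In case~(i), a nonplanar limit therefore implies that, along a subsequence, some pairs of states stay at a positive $d_{*p}$ from each other although they are joined by two steps of vanishing length. The next theorem shows that dimension two is attained and identifies the possible metrics.

\begin{theorem}\label{thm:class}
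Let $p\in[1,\infty)$ and let $Z$ be a nonempty compact metric space without isolated points. The following are equivalent.
\begin{itemize}
\item[(a)] $Z$ is a classical limit of order $p$ of quantum Kantorovich costs satisfying~\eqref{eq:S}, whose $p$-th roots satisfy the triangle inequality up to additive errors $\varepsilon_j\to0$.
\item[(b)] The same holds with costs $T_j=(d_j)_{*p}^{\,p}$, where the $d_j$ are continuous distances on pure states.
\item[(c)] $Z$ is isometric to a subset of $(K,\delta)$, where $K\subset\R^2$ is compact and convex, and $\delta$ is a continuous distance on $K$ such that $\delta^p$ is jointly convex.
\end{itemize}
For $p=1$, these conditions mean that $Z$ is isometric to a subset of a normed plane.
\end{theorem}

\noindent At order one, the exact triangle inequality already fails for a qutrit.

\begin{theorem}\label{thm:one}
If $\dim\HH\geq3$, no quantum Kantorovich cost on $\HH$ is a distance. In particular, $d_{*1}$ is not a distance for any bounded ground distance $d$. If $\dim\HH=2$, then $d_{*1}$ is a distance if and only if $d$ is induced by a norm on $\Herm(\HH)$.
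\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses compactness and gives no rate. For $p>1$ and a fixed Hilbert space, we do not classify the ground distances for which $d_{*p}$ is subadditive. Proposition~\ref{prop:bures} provides a large family of them.
\end{remark}

\section{Developments on null relations and proofs of the main theorems}\label{sec:proofs}

We first show that the pairs of zero cost are described by a linear subspace. We then study the subspaces compatible with~\eqref{eq:roof}, and finally pass to the classical limit.

\subsection{Null relations are linear}

Part~(i) of the following lemma is known, see Capraro and Fritz~\cite{CF}. One chain of points proves both parts.

\begin{lemma}\label{lem:linear}
Let $C$ be a convex subset of a real vector space, and let $t:C\times C\to[0,\Delta]$ be symmetric, jointly convex and zero on the diagonal.
\begin{itemize}
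\item[(i)] If $t$ is a distance, it is induced by a norm on $\spn(C-C)$.
\item[(ii)] Assume that for all $k\geq2$ and $\eta>0$ there is $\varepsilon>0$ such that, for all $x_0,\dots,x_k\in C$,
\begin{equation}\label{eq:chain}
\max_{1\leq i\leq k}t(x_{i-1},x_i)\leq\varepsilon\quad\Longrightarrow\quad t(x_0,x_k)\leq\eta.
\end{equation}
Then there is a subspace $L\subset\spn(C-C)$ such that $t(x,y)=0$ if and only if $x-y\in L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x,y,x',y'\in C$ satisfy $x-y=\lambda(x'-y')$ with $\lambda>0$. For $n\geq1$ and $0\leq i\leq n$, put
\[
s=\frac{\lambda}{n+\lambda},\qquad x_i=x+\frac in(y-x),\qquad w_i=(1-s)x_i+sx'.
\]
Since $(1-s)\lambda/n=s$, we have $w_{i+1}=(1-s)x_i+sy'$. Joint convexity gives
\begin{equation}\label{eq:steps}
t(x,w_0)\leq s\Delta,\qquad t(w_i,w_{i+1})\leq s\,t(x',y'),\qquad t(w_n,y)\leq s\Delta.
\end{equation}

(i) Summing~\eqref{eq:steps} and letting $n\to\infty$ yields $t(x,y)\leq\lambda t(x',y')$. Exchanging the two pairs gives equality. So $\|\lambda(x-y)\|:=\lambda t(x,y)$ is well defined on the cone generated by $C-C$, which is $\spn(C-C)$. It is homogeneous and definite, and it is subadditive by joint convexity.

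(ii) The set $L=\{\lambda(x'-y'):\lambda>0,\ t(x',y')=0\}$ is a symmetric convex cone, hence a subspace. Suppose $x-y\in L$, and use~\eqref{eq:steps} with $t(x',y')=0$. By~\eqref{eq:chain}, $t(w_0,w_n)=0$ for every $n$. Applying~\eqref{eq:chain} to the chain $x,w_0,w_n,y$ and letting $n\to\infty$ gives $t(x,y)=0$. The converse holds by the definition of $L$.
\end{proof}

\subsection{Foldable subspaces}

In this subsection $L$ is a real subspace of $\Herm(\HH)$. Two states are \emph{equivalent}, written $\rho\sim\sigma$, if $\rho-\sigma\in L$. Two unit vectors are equivalent if their pure states are. A subspace $Q\subset\HH$ is called
\begin{itemize}
\item \emph{null} if $\Herm(Q)\subset L$, that is, if all states on $Q$ are equivalent;
\item \emph{thin} if $L\cap\Herm(Q)$ has codimension at most two in $\Herm(Q)$.
\end{itemize}
Thus $Q$ is thin if and only if there are Hermitian operators $A,B$ on $Q$ such that two states on $Q$ are equivalent exactly when they give the same expectations to $A$ and to $B$. Subspaces of a thin subspace are thin. A two-dimensional $Q$ is thin if and only if $L\cap\Herm(Q)\neq0$, because $\dim\Herm(Q)=3$.

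The next lemma is a known form of the Toeplitz--Hausdorff theorem, compare~\cite{LP}.

\begin{lemma}\label{lem:TH}
Every state on a thin subspace is a convex combination of pure states equivalent to it.
\end{lemma}

\begin{proof}
The states on that subspace which are equivalent to the given one form a compact convex set. If an element $\sigma$ of this set has rank at least two, its range supports some $X\in L\setminus\{0\}$. Then $\sigma\pm sX$ belongs to the set for small $s$, so $\sigma$ is not extreme. All extreme points are therefore pure.
\end{proof}

\noindent Thinness can be tested on two-dimensional subspaces. Compressions of this kind are used by Li and Poon~\cite{LiPoon} in the study of joint numerical ranges. The perturbation argument below is the usual one for locally linearly dependent operators~\cite{BS}.

\begin{lemma}\label{lem:flat}
Let $\mathcal O$ be a nonempty open set of injective linear maps $J:\C^2\to Q$. If every $J\in\mathcal O$ has a thin range, then $Q$ is thin.
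\end{lemma}

\begin{proof}
Let $\mathcal A$ be the orthogonal complement of $L\cap\Herm(Q)$ in the Hermitian operators on $Q$. It contains the identity. Suppose that $Q$ is not thin, so that $\dim\mathcal A\geq4$. For each $J\in\mathcal O$ there is a Hermitian $Y\neq0$ on $\C^2$ with $JYJ^*\in L$. This $Y$ is orthogonal to $J^*\mathcal AJ$, so $\dim J^*\mathcal AJ\leq3$. Choose $J\in\mathcal O$ maximizing this dimension, and choose $A\in\mathcal A\setminus\{0\}$ with $J^*AJ=0$.

For $w\in Q$, $b\in\C^2$ and $s\in\R$, let $J_s=J+s\,wb^*$ and $a=J^*Aw$. Then
\[
J_s^*AJ_s=s\,(ab^*+ba^*)+s^2\langle w,Aw\rangle\,bb^*.
\]
The lowest nonzero coefficient of this polynomial, if any, belongs to $J^*\mathcal AJ$. Otherwise, take $A_i\in\mathcal A$ such that the $J^*A_iJ$ form a basis of $J^*\mathcal AJ$. For small $s\neq0$, the matrices $J_s^*A_iJ_s$ and $J_s^*AJ_s$ would be linearly independent, contradicting maximality.

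If $AJ=0$, choose $w$ with $\langle w,Aw\rangle\neq0$. Then $J^*\mathcal AJ$ contains all the $bb^*$ and has dimension four. If $AJ\neq0$, choose $w$ with $a\neq0$. Then $J^*\mathcal AJ$ contains the three-dimensional space of all the $ab^*+ba^*$, whose quadratic forms vanish on $a^\perp$. It also contains the positive definite matrix $J^*J$, so again it has dimension four. Both cases are contradictory.
\end{proof}

\noindent The following property is what remains of~\eqref{eq:roof} in the limit.

\begin{definition}
The subspace $L$ is \emph{foldable} if every pair of equivalent states is a convex combination of pairs that are both equivalent and isospectral.
\end{definition}

\noindent If $L$ is foldable, then so is $L\cap\Herm(Q)$ as a subspace of $\Herm(Q)$. \emph{We assume that $L$ is foldable for the rest of this subsection.}

\begin{lemma}\label{lem:span}
A subspace spanned by pairwise equivalent unit vectors is thin. The range of a state that is equivalent to a pure state is thin.
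\end{lemma}

\begin{proof}
Suppose $\rho\sim P$ with $P$ pure, and decompose $(\rho,P)$ into equivalent isospectral pairs $(\alpha_i,\beta_i)$. Since $P$ is extreme, $\beta_i=P$, so each $\alpha_i$ is pure. Hence
\begin{equation}\label{eq:pure}
\text{the range of $\rho$ is spanned by pairwise equivalent unit vectors.}
\end{equation}
The second assertion thus follows from the first, which we prove by induction on the dimension $k$ of the subspace $Q$. The cases $k\leq2$ are immediate.

Let $k\geq3$ and let $u_1,\dots,u_k$ be a basis of $Q$ made of equivalent unit vectors. The operator $X=\sum_{i<k}(P_{u_i}-P_{u_k})$ belongs to $L$. It is invertible on $Q$, with signature $(k-1,1)$. The maps $J:\C^2\to Q$ with $J^*X^{-1}J>0$ form a nonempty open set. For such a $J$, choose a basis $v_1,\dots,v_k$ of $Q$ in which the form $\langle\cdot,X^{-1}\cdot\rangle$ has matrix $\operatorname{diag}(1,\dots,1,-1)$, with $v_1,v_2$ spanning the range of $J$. Then
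\begin{equation}\label{eq:lorentz}
X=\sum_{i<k}v_iv_i^*-v_kv_k^*=|v_k|^2(\rho-P),
\end{equation}
where $P$ is pure and, because $\Tr X=0$, $\rho$ is a state with range $\spn(v_1,\dots,v_{k-1})$. This range is thin by~\eqref{eq:pure} and the induction hypothesis. So the range of $J$ is thin, and Lemma~\ref{lem:flat} concludes.
\end{proof}

\noindent The next lemma is the central step. It joins two subspaces whose states need not be equivalent to each other.

\begin{lemma}\label{lem:two}
Let $N_1,N_2$ be orthogonal null subspaces with $\dim N_1\geq4$ and $\dim N_2=2$. Then $N_1\oplus N_2$ is thin.
\end{lemma}

\begin{proof}
We may assume $\HH=N_1\oplus N_2$. Suppose that $\HH$ is not thin. By Lemma~\ref{lem:span},
\begin{equation}\label{eq:nofull}
\text{no pure state is equivalent to a positive definite state.}
\end{equation}
We write Hermitian operators in blocks $X_{11}$, $X_{22}$ and $X_{12}:N_2\to N_1$.

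\smallskip
\emph{Step 1: the diagonal blocks of every $X\in L$ are traceless.} Otherwise, after scaling $X$ and adding an element of $\Herm(N_2)$, we have $X_{22}=I$. For small $s>0$ the state $\tau_{N_1}+sX$ is positive definite, since the Schur complement of its second block is $\tau_{N_1}+s(X_{11}-X_{12}X_{12}^*)$. This state is equivalent to the pure states on $N_1$, contradicting~\eqref{eq:nofull}. Consequently there is a real vector space $\mathcal N$ of linear maps $N_2\to N_1$ such that
\[
L=\{X\;:\;\Tr X_{11}=\Tr X_{22}=0,\ X_{12}\in\mathcal N\}.
\]

\emph{Step 2: every $B\in\mathcal N$ is a multiple of an isometry.} Let $B=s_1u_1v_1^*+s_2u_2v_2^*$ be a singular value decomposition, and suppose $s_1>s_2\geq0$. Scale $B$ so that $s_1=\frac12$. Consider the pure state $P$ of the vector $(u_1-v_1)/\sqrt2$ and the positive definite state
\[
\gamma=s_2(u_2+v_2)(u_2+v_2)^*+(\tfrac12-s_2)(\tau_{N_1}+\tau_{N_2}).
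\]
The diagonal blocks of both states have trace $\frac12$, and $(\gamma-P)_{12}=B$. So $\gamma\sim P$, contradicting~\eqref{eq:nofull}. Hence $B^*B\in\R I$, and by polarization
\begin{equation}\label{eq:hurwitz}
B^*B'+B'^*B\in\R I\qquad\text{for all }B,B'\in\mathcal N.
\end{equation}

\emph{Step 3: for all orthonormal $e,e'\in N_1$, some $B\in\mathcal N\setminus\{0\}$ has its range in $\spn(e,e')$.} Suppose not. Let $g,g'$ be an orthonormal basis of $N_2$, and set
\[
u=2e+2g,\quad v=e+4g,\qquad
\rho=\frac{uu^*+12P_{g'}}{20},\quad\sigma=\frac{vv^*+3P_{e'}}{20}.
\]
These states are equivalent, since $20(\rho-\sigma)=3(P_e-P_{e'})-12(P_g-P_{g'})$. Their nonzero eigenvalues are $\frac8{20},\frac{12}{20}$ and $\frac{17}{20},\frac3{20}$ respectively. Let $\alpha\sim\beta$ be states whose ranges lie in those of $\rho$ and $\sigma$, and write
\[
\alpha=x\,uu^*+yP_{g'}+\zeta\,ug'^*+\bar\zeta\,g'u^*,\qquad
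\beta=x'vv^*+y'P_{e'}+\zeta'\,ve'^*+\bar\zeta'\,e'v^*.
\]
The off-diagonal block of $Y=\alpha-\beta$ belongs to $\mathcal N$ and has its range in $\spn(e,e')$, so it vanishes. Since
\[
\langle e,Yg'\rangle=2\zeta,\qquad\langle g,Ye'\rangle=-4\zeta',\qquad\langle e,Yg\rangle=4(x-x'),
\]
we get $\zeta=\zeta'=0$ and $x=x'$. The conditions $\Tr Y_{11}=\Tr Y_{22}=0$ give $y'=3x$ and $y=12x$. Thus $(\alpha,\beta)=(\rho,\sigma)$. This pair is not isospectral, which contradicts foldability.

\smallskip
\emph{Step 4: conclusion.} Take orthonormal vectors $e_0,\dots,e_3\in N_1$. By Steps~2 and~3, for $i=1,2,3$ the space $\mathcal N$ contains a map $B_i=e_0a_i^*+e_ib_i^*$, where $a_i,b_i$ is an orthonormal basis of $N_2$. For $i\neq k$, \eqref{eq:hurwitz} says that $a_ia_k^*+a_ka_i^*$ is a multiple of the identity. Its quadratic form vanishes at $b_i$, so it is zero. This forces $a_k=\pm\mathrm i\,a_i$. Then $a_3=\pm\mathrm i\,a_1$ and also $a_3=\pm\mathrm i\,a_2=\pm a_1$, which is impossible.
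\end{proof}

\begin{proposition}\label{prop:merge}
Let $E_1,\dots,E_k$ be pairwise orthogonal thin subspaces. There are subspaces $E_a'\subset E_a$, each of codimension at most $20$, whose sum is thin.
\end{proposition}

\begin{proof}
We use a standard fact on higher-rank numerical ranges~\cite{CKZ}: a Hermitian operator on a space of dimension $2r-1$ has a scalar compression to some subspace of dimension $r$. Indeed, order its eigenvalues $\lambda_1\leq\dots\leq\lambda_{2r-1}$. For $i<r$, combine the eigenvectors of indices $i$ and $2r-i$ into a unit vector with expectation $\lambda_r$. These vectors and the $r$-th eigenvector span such a subspace.

Applying this successively to the two observables of a thin subspace, with $r=11$ and then $r=6$, we see that every thin subspace of dimension at least $21$ contains a null subspace of dimension six. Repeating the argument in orthogonal complements, we find $E'_a\subset E_a$ of codimension at most $20$ which is an orthogonal sum of six-dimensional null subspaces. List all these null subspaces, for all $a$, as $N_1,N_2,\dots$, and put $Q_r=N_1\oplus\dots\oplus N_r$. By Lemma~\ref{lem:span}, it is enough to prove the following claim.

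\smallskip
\emph{For each $r$, $Q_r$ contains a two-dimensional null subspace whose states are equivalent to a state with range $Q_r$.}

\smallskip
For $r=1$, any two-dimensional subspace of $N_1$ will do. Let $N\subset Q_{r-1}$ and a state $\gamma$ with range $Q_{r-1}$ be given by the claim for $r-1$. By Lemma~\ref{lem:two}, $N_r\oplus N$ is thin. Let $A,B$ be two observables on it that describe equivalence. Since $\dim(AN+BN)\leq4$, there is an isometry $U:N\to N_r$ whose range is orthogonal to $AN+BN$. For a unit vector $v\in N$, the cross terms $\langle Uv,Av\rangle$ and $\langle Uv,Bv\rangle$ vanish, so
\[
P_{(v+Uv)/\sqrt2}\;\sim\;\tfrac12(P_v+P_{Uv})\;\sim\;\tfrac12(\gamma+\tau_{N_r}).
\]
The last state does not depend on $v$ and has range $Q_r$. Thus $\{v+Uv:v\in N\}$ satisfies the claim for $r$.
\end{proof}

\subsection{Passing to the limit}

We now work under the assumptions of Theorem~\ref{thm:main}. For sequences of states $\rho=(\rho_j)$ and $\sigma=(\sigma_j)$, let
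\[
t(\rho,\sigma):=\lim_\omega T_j(\rho_j,\sigma_j).
\]
This only depends on large indices. The function $t$ is symmetric, jointly convex and bounded by $\Delta$. By~\eqref{eq:S} it vanishes on the diagonal.

\begin{lemma}\label{lem:t}
The function $t$ satisfies~\eqref{eq:chain}. Moreover, if $\lim_\omega\frac12\|\rho_j-\sigma_j\|_1\leq a$, then there is a sequence of states $\gamma$ with $t(\rho,\gamma)\leq a\Delta$ and $t(\gamma,\sigma)\leq a\Delta$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. There are $\varepsilon>0$ and $j_0$ such that, for $j\geq j_0$, the endpoints of any two steps of cost at most $2\varepsilon$ for $T_j$ are at cost at most $\eta$. Otherwise we could choose violating triples along a subsequence, with step costs tending to zero. Completing them by triples of equal states at the other indices and using~\eqref{eq:S}, we would contradict~\eqref{eq:W}. This proves~\eqref{eq:chain} for $k=2$, and the general case follows by induction.

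For the second assertion, let $a_j=\frac12\|\rho_j-\sigma_j\|_1=\Tr(\rho_j-\sigma_j)_\pm$ and
\[
\gamma_j=\frac{\rho_j+(\rho_j-\sigma_j)_-}{1+a_j}=\frac{\sigma_j+(\rho_j-\sigma_j)_+}{1+a_j}.
\]
Joint convexity gives $T_j(\rho_j,\gamma_j)\leq T_j(\rho_j,\rho_j)+a_j\Delta$, and similarly for $\sigma_j$.
\end{proof}

\begin{lemma}\label{lem:pull}
Let $V_j:\C^m\to\HH_j$ be isometries, defined for large $j$, and write $V[\rho]=(V_j\rho V_j^*)_j$. There is a foldable $L\subset\Herm(\C^m)$ such that, for all states $\rho,\sigma$ on $\C^m$, $t(V[\rho],V[\sigma])=0$ if and only if $\rho-\sigma\in L$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:linear} and~\ref{lem:t} provide the subspace $L$. Let $\rho-\sigma\in L$. By~\eqref{eq:roof}, there are decompositions $(\rho,\sigma)=\sum_i\lambda_{ij}(\alpha_{ij},\beta_{ij})$ into isospectral pairs of states on $\C^m$ such that
\[
\lim_\omega\sum_i\lambda_{ij}\,T_j(V_j\alpha_{ij}V_j^*,V_j\beta_{ij}V_j^*)=0.
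\]
By Carath\'eodory's theorem, applied to the pairs together with their costs, each decomposition can be taken with $2m^2$ terms, repeating terms if needed. Let $\lambda_i,\alpha_i,\beta_i$ be the limits along $\omega$, and discard the indices with $\lambda_i=0$. Then $(\rho,\sigma)=\sum_i\lambda_i(\alpha_i,\beta_i)$, and these pairs are isospectral. For each remaining $i$ we have $\lim_\omega T_j(V_j\alpha_{ij}V_j^*,V_j\beta_{ij}V_j^*)=0$. By Lemma~\ref{lem:t}, $V[\alpha_i]$ and $V[\beta_i]$ are then joined by five steps of zero cost. Hence $\alpha_i-\beta_i\in L$.
\end{proof}

\begin{proposition}\label{prop:four}
Any four distinct points $z_1,\dots,z_4\in Z$ carry probability measures $\mu\neq\nu$ with $t(\rho^\mu,\rho^\nu)=0$.
\end{proposition}

\begin{proof}
Fix $M>20$. Since $Z$ has no isolated point, for each $k\geq1$ we can choose $4M$ distinct points $z^k_{ab}$, with $1\leq a\leq4$ and $1\leq b\leq M$, such that $0<d_Z(z^k_{ab},z_a)\leq1/k$. By~\eqref{eq:limit}, if $k(j)\to\infty$ slowly enough, the vectors $\phi_j^{ab}=\psi_j^{z^{k(j)}_{ab}}$ have a Gram matrix tending to the identity and satisfy $T_j(P_{\phi_j^{ab}},P_{\psi_j^{z_a}})\to0$. Let $(e_{ab})$ be the standard basis of $\C^{4M}$. Orthonormalization gives, for large $j$, isometries $V_j:\C^{4M}\to\HH_j$ with $|V_je_{ab}-\phi_j^{ab}|\to0$. By Lemma~\ref{lem:t},
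\begin{equation}\label{eq:cluster}
t\big(V[P_{e_{ab}}],\rho^{\delta_{z_a}}\big)=0\qquad\text{for all }a,b.
\end{equation}

Let $L$ be given by Lemma~\ref{lem:pull}. For fixed $a$, the vectors $e_{ab}$ are pairwise equivalent by~\eqref{eq:cluster}, so their span $E_a$ is thin by Lemma~\ref{lem:span}. Let $E_a'\subset E_a$ be given by Proposition~\ref{prop:merge}. The operators $\sum_ac_a\tau_{E'_a}$ with $\sum_ac_a=0$ form a three-dimensional space of traceless operators on a thin subspace. Some nonzero element of this space therefore belongs to $L$. Normalizing the positive and negative parts of its coefficients, we obtain probability vectors $\mu^M,\nu^M$ on $\{z_1,\dots,z_4\}$, with disjoint supports, such that
\[
t\Big(V\Big[\sum_a\mu^M_a\tau_{E'_a}\Big],V\Big[\sum_a\nu^M_a\tau_{E'_a}\Big]\Big)=0.
\]

Let $M\to\infty$ along a subsequence on which $\mu^M\to\mu$ and $\nu^M\to\nu$. Then $\|\mu-\nu\|_1=2$. For each $M$, \eqref{eq:cluster} and convexity give $t(\rho^\mu,V[\sum_a\mu_a\tau_{E_a}])=0$, while
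\[
\frac12\Big\|\sum_a\mu_a\tau_{E_a}-\sum_a\mu_a^M\tau_{E'_a}\Big\|_1\leq\frac{20}M+\frac12\|\mu-\mu^M\|_1.
\]
The same holds for $\nu$. By Lemma~\ref{lem:t}, $\rho^\mu$ and $\rho^\nu$ are joined by chains of seven steps whose costs tend to zero as $M\to\infty$. Property~\eqref{eq:chain} gives $t(\rho^\mu,\rho^\nu)=0$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t_Z(\mu,\nu)=t(\rho^\mu,\rho^\nu)$ on $\Pf(Z)$. By Lemmas~\ref{lem:linear} and~\ref{lem:t}, there is a subspace $L_Z$ of the finitely supported signed measures of mass zero such that $t_Z(\mu,\nu)=0$ if and only if $\mu-\nu\in L_Z$. Fix $z_0\in Z$ and let $f(z)$ be the class of $\delta_z-\delta_{z_0}$ modulo $L_Z$. Then~\eqref{eq:moments} holds. By Proposition~\ref{prop:four}, any four values of $f$ are affinely dependent. Since $f(z_0)=0$, the space $F=\spn f(Z)$ has dimension at most two, and we identify it with a subspace of $\R^2$. The map $f$ is injective because $t_Z(\delta_z,\delta_{z'})=d_Z(z,z')^p$. As $Z$ is compact, it remains to prove that $f$ is continuous.

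Suppose that $z_n\to z$ and $|f(z_n)-f(z)|\geq a>0$. Choose points of $Z$ whose images form an affine basis of $F$, and let $\mu_0$ be the uniform measure on them. After decreasing $a$, for each $y\in F$ with $|y|\leq a$ these points carry a probability measure $\mu_y$, depending affinely on $y$, such that $\int f\,\dd\mu_y=\int f\,\dd\mu_0+y$. Put $s_n=a/|f(z_n)-f(z)|\leq1$ and $y_n=s_n(f(z_n)-f(z))$. We may assume that $y_n\to y$, with $|y|=a$. Consider the chain
\[
\frac{\mu_0+\delta_z}2,\qquad
\frac{\mu_0+(1-s_n)\delta_z+s_n\delta_{z_n}}2,\qquad
\frac{\mu_{y_n}+\delta_z}2,\qquad
\frac{\mu_y+\delta_z}2.
\]
The first step costs at most $d_Z(z,z_n)^p$, by convexity. The second costs zero, by~\eqref{eq:moments}. The third tends to zero in total variation. By Lemma~\ref{lem:t}, the two endpoints are at zero cost. Then~\eqref{eq:moments} gives $y=0$, a contradiction.

The last assertion of the theorem follows from Proposition~\ref{prop:four}, since $W_p$ separates measures.
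\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The implication (b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(c). Property~\eqref{eq:W} holds, so Theorem~\ref{thm:main} applies. Moreover $t_Z^{1/p}$ is a pseudo-distance on $\Pf(Z)$. By~\eqref{eq:moments}, it descends through $\mu\mapsto\int f\,\dd\mu$ to a distance $\delta$ on the convex hull $K$ of $f(Z)$, which is compact. The function $\delta^p$ is jointly convex and bounded by $\Delta$, and $f:Z\to(K,\delta)$ is isometric.

To see that $\delta$ is continuous, let $K$ contain the closed ball of center $o$ and radius $r>0$ in its affine hull. For $x\neq y$ in $K$, put $s=|x-y|/(r+|x-y|)$ and $o'=o+r(x-y)/|x-y|\in K$. Then $(1-s)x+so=(1-s)y+so'$. By convexity this point is within $(s\Delta)^{1/p}$ of both $x$ and $y$, so $\delta(x,y)\leq2(s\Delta)^{1/p}$.

(c)$\Rightarrow$(b). Regard $Z$ as a subset of $K$. Let $Z_j\subset Z$ be a finite $1/j$-net, let $\HH_j=\ell^2(Z_j)$ with basis $(e_x)$, and let $\psi_j^z=e_x$ for a point $x\in Z_j$ nearest to $z$. Define
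\[
\Phi(\rho)=\sum_{x\in Z_j}\langle e_x,\rho e_x\rangle\,x\in K,\qquad
d_j(P,P')=\delta(\Phi(P),\Phi(P'))+\frac1j\|P-P'\|_{\mathrm{op}}.
\]
Then $d_j$ is a continuous distance on pure states. The map $\Phi$ consists of two expectation values. By Lemma~\ref{lem:TH}, every state is thus a mixture of pure states with the same image under $\Phi$. Coupling two such mixtures independently gives the upper bound in
\[
\delta(\Phi(\rho),\Phi(\sigma))\leq(d_j)_{*p}(\rho,\sigma)\leq\delta(\Phi(\rho),\Phi(\sigma))+\frac1j,
\]
and the convexity of $\delta^p$ gives the lower bound. These bounds imply~\eqref{eq:bounded}, the convergence of the costs in~\eqref{eq:limit}, and the triangle inequality up to $1/j$. For $z\neq z'$, the vectors $\psi_j^z$ and $\psi_j^{z'}$ are orthogonal for large $j$.

The statement for $p=1$ follows from Lemma~\ref{lem:linear}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
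Suppose that $\dim\HH\geq3$ and that a quantum Kantorovich cost $T$ is a distance. By restriction we may assume $\HH=\C^3$. By Lemma~\ref{lem:linear}(i), $T(\rho,\sigma)=\|\rho-\sigma\|$ for a norm on the eight-dimensional space $\Herm(\C^3)$. Among the proper faces of its unit ball that contain an invertible operator, choose a face $G$ of minimal dimension, and let $X\in G$ be invertible. Changing signs if needed, $X$ has signature $(2,1)$. By minimality, all operators in the relative boundary of $G$ are singular. In particular $X$ lies in the relative interior of $G$. Let $L=\spn G$.

\smallskip
$\bullet$ We first show that $\dim L\geq6$. Let $J:\C^2\to\C^3$ satisfy $J^*X^{-1}J>0$. As in~\eqref{eq:lorentz}, $X$ is a positive multiple of $\rho-P$, where the state $\rho$ has the same range as $J$ and the pure state $P$ is not supported in this range. By~\eqref{eq:roof}, Carath\'eodory's theorem and compactness, there is a decomposition $\rho=\sum_i\lambda_iP_i$ into pure states such that $\|\rho-P\|=\sum_i\lambda_i\|P_i-P\|$. Thus $X$ is a convex combination of the operators $(P_i-P)/\|P_i-P\|$, which must all belong to the face $G$. At least two of the $P_i$ are distinct, and their difference lies in $L$. Hence the range of $J$ is thin with respect to $L$. Lemma~\ref{lem:flat}, which does not require foldability, shows that $\C^3$ is thin, that is, $\dim L\geq6$.

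\smallskip
$\bullet$ Let $Y\neq0$ be parallel to the affine hull of $G$. The line $X+sY$ meets the relative boundary of $G$ at one positive and one negative value of $s$. So $X^{-1}Y$ has two distinct real eigenvalues. Its trace is real, hence so is its third eigenvalue. Adding real multiples of $X$ to $Y$ shifts the spectrum, and we obtain
\[
\Tr\big((X^{-1}Y)^2\big)\geq0\qquad\text{for all }Y\in L.
\]
Now let $w$ be a unit eigenvector of $X$ with eigenvalue $-\ell<0$. The operators $Y=uw^*+wu^*$ with $u\perp w$ form a four-dimensional subspace of $\Herm(\C^3)$. For $u\neq0$ they satisfy
\[
\Tr\big((X^{-1}Y)^2\big)=-\frac2\ell\,\langle u,X^{-1}u\rangle<0.
\]
This subspace therefore meets $L$ only at $0$, which is impossible since $6+4>8$.

\smallskip
$\bullet$ Finally let $\dim\HH=2$. If $d_{*1}$ is a distance, it is induced by a norm by Lemma~\ref{lem:linear}(i), and so is its restriction $d$. Conversely, let $d(P,P')=\|P-P'\|$. Convexity gives $d_{*1}(\rho,\sigma)\geq\|\rho-\sigma\|$. A line through $\rho$ and $\sigma$ meets the Bloch sphere at pure states $P,P'$, and we may write $\rho=aP+(1-a)P'$ and $\sigma=bP+(1-b)P'$. Moving the mass $|a-b|$ between $P$ and $P'$ costs exactly $\|\rho-\sigma\|$.
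\end{proof}

\section{Applications to classical, semiclassical and quantum geometries}\label{sec:appli}

\subsection{Graphs and the Hamming cube}

Theorem~\ref{thm:main} has consequences that are uniform over all costs on a single large system.

\begin{corollary}\label{cor:graphs}
For all $p,\Lambda,\kappa\in[1,\infty)$ there is $n_0$ with the following property. Let $n\geq n_0$ and let $T$ be a quantum Kantorovich cost on $\HH$ that vanishes on the diagonal and satisfies $T^{1/p}\leq\Lambda n$. Assume one of the following.
\begin{itemize}
\item[(a)] $\HH=(\C^2)^{\otimes n}$, and $T^{1/p}$ is the Hamming distance on the computational basis.
\item[(b)] $\HH=\ell^2(G)$ for a finite connected graph $G$ of diameter $n$, and $T^{1/p}$ is the Wasserstein distance $W_p$ of $G$ on diagonal states.
\end{itemize}
Then some states satisfy $T(\rho,\sigma)^{1/p}>\kappa\,\big(T(\rho,\gamma)^{1/p}+T(\gamma,\sigma)^{1/p}\big)$.
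\end{corollary}

\begin{proof}
Otherwise there is a sequence of counterexamples, all of the same type, with $n\to\infty$. The costs $T/n^p$ satisfy~\eqref{eq:bounded}, \eqref{eq:S} and~\eqref{eq:W}.

In case~(a), take $Z=[0,\frac13]^3$ with the $\ell^1$ distance. Fix three disjoint blocks of $\lfloor n/3\rfloor$ qubits. Let $\psi^z$ be the basis vector with ones in the first $\lfloor nz_b\rfloor$ places of block $b$, for $b=1,2,3$, and zeros elsewhere. Then~\eqref{eq:limit} holds. This contradicts Theorem~\ref{thm:main}, because a cube does not embed in the plane.

In case~(b), take a geodesic path $v_0,\dots,v_n$ in $G$, $Z=[0,1]$ and $\psi^z=e_{v_{\lfloor nz\rfloor}}$. Then~\eqref{eq:limit} holds, and the rescaled costs converge to $W_p^p$ on $\Pf(Z)$. This also contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Semiclassical optimal transport}

Spin coherent states at distinct points of the sphere become orthogonal as the spin grows. Gaussian coherent states at distinct points of $\R^{2k}$ do so as $\hbar\to0$. In the second case we take a closed ball $Z\subset\R^{2k}$, and let $\HH_j\subset L^2(\R^k)$ be the span of the coherent states on a finite $1/j$-net of $Z$, with $\hbar_j\to0$. Neither the sphere nor the ball, for $k\geq2$, embeds in the plane. Hence every bounded sequence of quantum Kantorovich costs that reproduces one of these geometries violates~\eqref{eq:S} or~\eqref{eq:W}. For $k=1$ the same conclusion holds as soon as the costs converge to $W_p^p$ on finite mixtures of coherent states.

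For the quadratic costs of~\cite{GMP,DPT}, the self-cost of a pure state is proportional to its variance. Property~\eqref{eq:S} thus fails on superpositions of distant coherent states. Theorem~\ref{thm:main} shows that no other bounded choice of cost, linear or not, removes this defect while keeping~\eqref{eq:W}. Wirth~\cite{Wir} proved the triangle inequality for the De~Palma--Trevisan cost after subtraction of the self-costs, an operation that takes place outside Definition~\ref{def:cost}.

\subsection{The Hamming semi-distance of Beatty and Stilck Fran\c{c}a}

On $n$ qubits, let $\|\cdot\|_{W_1}$ be the norm of De~Palma, Marvian, Trevisan and Lloyd~\cite{DMTL}. Its unit ball is the convex hull of the differences of states that agree after tracing out one qubit. The ground distance $d(P,P')=\|P-P'\|_{W_1}$ is one of the main examples of~\cite{BSF}. Let $\mathsf Z_i$ be the third Pauli matrix on qubit $i$. The description of the unit ball gives
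\begin{equation}\label{eq:local}
d(P,\mathsf Z_iP\mathsf Z_i)\leq1\qquad\text{and}\qquad d(P,P')\geq\frac12\sum_{i=1}^n\big|\Tr\big(\mathsf Z_i(P-P')\big)\big|.
\end{equation}
Here the violation is explicit, and its size is of the order of the diameter $n$.

\begin{proposition}
Let $d$ be a bounded distance on the pure states of $n\geq3$ qubits satisfying~\eqref{eq:local}. There are states such that, for every $p\in[1,\infty)$,
\[
d_{*p}(\rho,\gamma)\leq1,\qquad d_{*p}(\gamma,\sigma)\leq1,\qquad d_{*p}(\rho,\sigma)\geq\frac{\lfloor n/3\rfloor}{2\sqrt3}.
\]
In particular $D_p(\rho,\sigma)\leq2$, and $d_{*p}$ is not a distance for $n\geq21$.
\end{proposition}

\begin{proof}
Fix three disjoint blocks of $k=\lfloor n/3\rfloor$ qubits. Let $s_1,\dots,s_4\in\{\pm1\}^3$ be the vectors whose coordinates have product $1$. They satisfy $\sum_as_a=0$, $\sum_as_as_a^{\mathsf T}=4I$, and $s_a\cdot s_{a'}=-1$ for $a\neq a'$. Let $x_a$ be a computational basis vector with $\mathsf Z_ix_a=s_{a,b}\,x_a$ for all $i$ in block $b$. Let $\xi_a\in\C^2$ be a unit vector with Bloch vector $s_a/\sqrt3$. Then $V=2^{-1/2}\sum_ax_a\xi_a^*$ is an isometry. Put
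\[
\rho=\tfrac12VV^*,\qquad\gamma=\tfrac14\sum_aP_{x_a},\qquad\sigma=P_\phi\quad\text{with}\quad\phi=\tfrac12\sum_ax_a.
\]
Average the conjugations by four unitaries: the identity and one $\mathsf Z_i$ from each block. This multiplies $x_ax_{a'}^*$ by $\frac14(1+s_a\cdot s_{a'})$, so it sends both $\rho$ and $\sigma$ to $\gamma$. The first bound in~\eqref{eq:local} gives the two upper estimates.

Every pure component of $\rho$ is of the form $P_{V\xi}$, where $\xi$ has a Bloch vector $r$ of length one. For $i$ in block $b$,
\[
\Tr(\mathsf Z_iP_{V\xi})=\sum_as_{a,b}\,\frac{1+s_a\cdot r/\sqrt3}4=\frac{r_b}{\sqrt3},\qquad\Tr(\mathsf Z_i\sigma)=0.
\]
The second bound in~\eqref{eq:local} gives $d(P_{V\xi},\sigma)\geq k\|r\|_1/(2\sqrt3)\geq k/(2\sqrt3)$. Since $\sigma$ is pure, the lower estimate follows.
\end{proof}

\subsection{The metric envelope}

The folded Wasserstein distance $D_p$ is not subject to the obstruction. To see this, we pull back $W_p$ through a measurement, in the spirit of~\cite{ZS}. Let $Z$ be any compact metric space, $Z_j$ a finite $1/j$-net, and $\HH_j=\ell^2(Z_j)$. Write $m(\rho)\in\Pf(Z)$ for the diagonal of a state $\rho$.

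\begin{proposition}
For the ground distance $d(P,P')=W_p(m(P),m(P'))+\frac1j\|P-P'\|_{\mathrm{op}}$, all states on $\HH_j$ satisfy
\[
W_p(m(\rho),m(\sigma))\leq D_p(\rho,\sigma)\leq W_p(m(\rho),m(\sigma))+\frac3j.
\]
\end{proposition}

\begin{proof}
The left-hand side is a pseudo-distance. It lies below $d_{*p}$ by the joint convexity of $W_p^p$, hence below $D_p$. For the upper bound, go from $\rho$ to its diagonal part, then to the diagonal part of $\sigma$, then to $\sigma$. The first and last steps average conjugations by diagonal sign matrices. These preserve $m$, so each of the two steps has length at most $1/j$. An optimal classical coupling bounds the middle step by $W_p(m(\rho),m(\sigma))+1/j$.
\end{proof}

\subsection{The role of boundedness}

The bound~\eqref{eq:bounded} prevents superpositions from being much farther apart than the classical states. We finish by showing that it cannot be dropped for $p\geq2$. Recall that the Bures--Wasserstein distance between positive semidefinite operators is
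\[
b(X,Y)=\min\{\|A-B\|_2\;:\;AA^*=X,\ BB^*=Y\},
\]
where $A$ and $B$ have a common finite-dimensional domain and $\|\cdot\|_2$ is the Frobenius norm. It is a distance~\cite{BJL}. The case $S=I$, $p=2$ of the next statement, and the idea of equalizing the weights, are due to T\'oth and Pitrik~\cite{TP25}.

\begin{proposition}\label{prop:bures}
Let $S$ be an injective linear map from $\HH$ to a Hilbert space, and let $d(P_\psi,P_\phi)=\min_\theta|S\psi-e^{\mathrm i\theta}S\phi|$. For every $p\geq2$ we have $d_{*p}(\rho,\sigma)=b(S\rho S^*,S\sigma S^*)$. In particular $d_{*p}$ is a distance.
\end{proposition}

\begin{proof}
Write $b$ for the right-hand side. Given a coupling $(\lambda_i,\psi_i,\phi_i)$ with optimal phases, the matrices with columns $\sqrt{\lambda_i}S\psi_i$ and $\sqrt{\lambda_i}S\phi_i$ are admissible for $b$. Hence $d_{*p}\geq d_{*2}\geq b$.

Conversely, minimizers for $b$ have the form $SA$ and $SB$, with $AA^*=\rho$ and $BB^*=\sigma$. The two Hermitian operators
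\[
A^*A-B^*B\qquad\text{and}\qquad(A-B)^*S^*S(A-B)-b^2A^*A
\]
are traceless. By Lemma~\ref{lem:TH}, applied to the normalized identity, we can write $I=\sum_iv_iv_i^*$ with both quadratic forms vanishing at each $v_i$. Put $\lambda_i=|Av_i|^2=|Bv_i|^2$ and discard zero weights. The unit vectors $\psi_i=Av_i/\sqrt{\lambda_i}$ and $\phi_i=Bv_i/\sqrt{\lambda_i}$ define a coupling of $\rho$ and $\sigma$ with $|S\psi_i-S\phi_i|=b$ for all $i$. Hence $d_{*p}\leq b$.
\end{proof}

\noindent Now let $Z$ be the closed Euclidean unit ball of $\R^3$, with nets $Z_j$ and vectors $\psi_j^z$ as in the proof of Theorem~\ref{thm:class}. Define $S:\ell^2(Z_j)\to\C\oplus\C^3\oplus\ell^2(Z_j)$ by $Se_x=(1,x,e_x/j)$. These vectors have nonnegative inner products, so $d(P_{e_x},P_{e_y})^2=|x-y|^2+2/j^2$ for $x\neq y$. For $p\geq2$, the costs $d_{*p}^{\,p}$ therefore satisfy~\eqref{eq:limit}, \eqref{eq:S} and~\eqref{eq:W}, although $Z$ is not planar. By Theorem~\ref{thm:main}, they are not uniformly bounded.

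\end{document}
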